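\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\def\eE{{\mathbb E}}
\def\SA{\mathrm{SA}}

\begin{document}
\begin{frontmatter}

\title{Limits of Overpredictive Signal Analytics:\\ One-Sided Widths of Sobolev Classes and the Bit Cost of Multivariate CDF Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In overpredictive federated analytics, a client reports a compressed envelope that never falls below its signal. Existing schemes fix the Fourier basis. We study the least worst-case error when the client may use any basis with $N$ coefficients, or any code with $B$ bits.
For periodic time series with $\|f'\|_2\le1$, the optimal $\mathcal L_1$ error is $(1+o(1))/(\sqrt6N)$. An explicit basis attains it, while the Fourier basis asymptotically loses a factor of at least $\sqrt2$.
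For signals of $d\ge2$ variables with mixed smoothness $r>1/2$ in $\mathcal L_p$, $2\le p<\infty$, the optimal error has order $N^{-r}(\log N)^{(d-1)r+1/2}$ in every $\mathcal L_q$, $1\le q\le\infty$, for coefficients and for bits. Overprediction with a small average excess is therefore as hard as uniform approximation.
For cumulative distribution functions (CDFs) on $[0,1]^d$, $d\ge2$, the optimal $B$-bit error has order $B^{-1}(\log B)^d$ in $\mathcal L_q$, $1\le q<\infty$, and the bracketing entropy has order $\varepsilon^{-1}\log^d(1/\varepsilon)$.
All orders are for fixed dimension.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A planner who sizes an electricity network from compressed meter reports can tolerate some overestimation of demand, but no underestimation. Anavangot~\cite{Ana} formulates this requirement in the federated learning architecture. Each client computes a bandlimited signal lying above its recorded signal and transmits the Fourier coefficients of this \emph{envelope}. The server then forms analytics such as the aggregate demand or a CDF. That work studies the tradeoff between communication and error, compares the optimal envelope with a na\"ive one obtained by a constant shift, and leaves the choice of a better basis for future research.

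The tradeoff for one basis does not reveal how much of the error is caused by overprediction itself. We therefore ask, \textit{what is the least error of an envelope with a given communication cost, over all signal representations?} We consider time series, signals of several variables such as demand over time and location, and joint CDFs such as those of the three phases of a meter.

Our contributions are as follows.
\begin{itemize}
\item For periodic time series with $\|f'\|_2\le1$ and the $\mathcal L_1$ cost, we find the asymptotic constant of the best basis. Step functions together with one scalloped function attain it, and the Fourier basis does not (Theorem~\ref{th:one}).
\item For mixed Sobolev classes with $d\ge2$, $r>1/2$ and $2\le p<\infty$, we find the sharp order over all bases and over all codes (Theorem~\ref{th:mix}). Under the $\mathcal L_1$ and $\mathcal L_2$ costs, overprediction multiplies the optimal error by a factor of order $\sqrt{\log N}$.
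\item For CDFs of $d\ge2$ variables and every finite $q$, we find the sharp order of the $\mathcal L_q$ error of $B$-bit envelopes (Theorem~\ref{th:cdf}). This determines the order of the bracketing entropy of multivariate distribution functions.
\end{itemize}

\subsection{Prior Literature}

Fourier envelopes were used for TV whitespace databases by Kumar~\cite{Kum}. In approximation theory they are called best one-sided approximations. Doronin and Ligun computed exact $\mathcal L_1$ errors for splines and trigonometric polynomials~\cite{DL1,DL2}; see also~\cite{KLD}. Optimization over the subspace leads to one-sided widths, whose orders for univariate classes were studied by Subbotin~\cite{Sub}. We are not aware of an earlier determination of the constant in Theorem~\ref{th:one}, or of the order of the one-sided $\mathcal L_1$ widths in Theorem~\ref{th:mix}.

Unconstrained approximation of mixed Sobolev classes is surveyed in~\cite{DTU}. For $1\le q\le2\le p<\infty$, the Kolmogorov widths and entropy numbers in $\mathcal L_q$ have order $N^{-r}(\log N)^{(d-1)r}$. In the uniform norm, Belinsky~\cite{Bel} proved an upper bound with an extra factor $\sqrt{\log N}$. Matching lower bounds for $d=2$ are due to Talagrand and Temlyakov~\cite{Tal94,Tem95,Tem96}. For $d\ge3$ the question is listed as open in~\cite{DTU}, and partial progress on the related small ball inequality appears in~\cite{BLV}. A lower bound in the uniform norm does not imply one for envelopes in $\mathcal L_1$, since an envelope may have a large excess on a small set.

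For $d$-variate CDFs, Blei, Gao and Li~\cite{BGL} bounded the $\mathcal L_2$ metric entropy by $O(\varepsilon^{-1}\log^{d-1/2}(1/\varepsilon))$, which is sharp for $d=2$. Gao~\cite{Gao} bounded the bracketing entropy by $O(\varepsilon^{-1}\log^{2d-2}(1/\varepsilon))$. Rounding the low-discrepancy point sets of~\cite{ABN} to a grid would give the exponent $d+1/2$. We show that the correct exponent is $d$. The related problem of planar range counting with uniform error was settled by Wei and Yi~\cite{WY}.

Our proofs borrow several ideas. Repeated Hobby--Rice halving is familiar from necklace splitting~\cite{Alon}. Our multivariate test densities are relatives of the Riesz products in~\cite{Tem95,BLV} and of Kahane's multiplicative chaos~\cite{Kah}. Random walks confined to changing subspaces come from discrepancy theory~\cite{LM}. The CDF encoder uses Maurey's empirical method~\cite{Carl}.

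\section{Signal Model and Background Concepts}

\subsection{Signal Classes}

Each of $D$ clients observes a real function on $[0,1]^d$ from a known class. Norms and integrals refer to Lebesgue measure. We use three classes.
\begin{itemize}
\item $\mathcal R$ consists of the $1$-periodic, absolutely continuous time series with $\|f'\|_2\le1$.
\item $W_p^r$ consists of the periodic signals of $d$ variables with $\|f^{(r)}\|_p\le1$. Here $f^{(r)}$ is obtained by multiplying the Fourier coefficient of index $k\in\mathbb Z^d$ by $\prod_j\max(1,|k_j|)^r$.
\item $\mathcal F_d$ consists of the CDFs $F(x)=\nu([0,x])$ of all probability measures $\nu$ on $[0,1]^d$.
\end{itemize}
Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,r,p,q$.

\subsection{Problem Formulation and Related Definitions}

Let $H\subset\mathcal L_q$ be the set of envelopes that a client can describe. Its worst-case signal approximation error on a class $\mathcal F$ is
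\[
\SA_q(\mathcal F,H)=\sup_{f\in\mathcal F}\ \inf\{\|h-f\|_q:\ h\in H,\ h\ge f\text{ a.e.}\}.
\]
The optimal errors with $N$ coefficients and with $B$ bits are
\[
d_N^+(\mathcal F)_q=\inf_{\dim H\le N}\SA_q(\mathcal F,H),\qquad
e_B^+(\mathcal F)_q=\inf_{|H|\le2^B}\SA_q(\mathcal F,H).
\]
The first infimum runs over linear subspaces and is called the \emph{one-sided width}. In both cases the map from $f$ to $h$ is arbitrary. The bracketing number $N_{[\,]}(\varepsilon,\mathcal F,\mathcal L_q)$ is the least number of pairs $h^-\le h^+$ with $\|h^+-h^-\|_q\le\varepsilon$ such that each $f\in\mathcal F$ lies between the members of some pair.

\subsection{Background Facts}

Suppose that $\mu\ge0$ is bounded and $\int h\mu=\int h$ for all $h\in H$. Then every envelope $h\in H$ of $f$ satisfies
\begin{equation}\label{eq:dual}
\|h-f\|_1=\int h\mu-\int f\ \ge\ \int f\,(\mu-1).
\end{equation}
The same holds for a positive measure $\mu$ when $f$ and the elements of $H$ are continuous. All our lower bounds come from constructing such test densities, or random ones that have mean $1$ at every point. We also use the following published results.

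\begin{fact}[\cite{HR}]\label{f:HR}
Given $N$ integrable real functions on $[0,1]$, some $\pm1$-valued step function with at most $N+1$ pieces is orthogonal to all of them.
\end{fact}

\begin{fact}[\cite{Bel}; see also {\cite[Ch.~11]{TB}}, \cite{DTU}]\label{f:Bel}
For $r>1/2$ and $N\ge2$, the class $W_2^r$ can be approximated uniformly within $CN^{-r}(\log N)^{(d-1)r+1/2}$ by a subspace of dimension $N$, and also by a set of $2^N$ functions.
\end{fact}

\begin{fact}[\cite{Tal96}]\label{f:T2}
If $\mathcal C\subset\mathbb R^m$ has standard Gaussian measure $\gamma>0$, there are jointly distributed vectors $g,g'$ such that $g$ is standard Gaussian, $g'\in\mathcal C$ almost surely, and $\eE|g-g'|^2\le2\log(1/\gamma)$.
\end{fact}

\begin{fact}[Dual Sudakov inequality, \cite{PT}]\label{f:Sud}
For a seminorm $\|\cdot\|$ on $\mathbb R^k$, the Euclidean unit ball is covered by $\exp(C\varepsilon^{-2}(\eE\|g\|)^2)$ seminorm balls of radius $\varepsilon$, where $g$ is standard Gaussian.
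\end{fact}

\section{Algorithms for Envelope Computation}

\subsection{Algorithms at the Clients}

\emph{Time series.} Divide $[0,1)$ into $N-1$ slots of length $\Delta=1/(N-1)$. Let $x(t)\in[0,1)$ be the relative position of $t$ in its slot, and put
\[
\omega(t)=\tfrac13-x(t)\bigl(1-x(t)\bigr).
\]
For each slot $I$, the client computes the mean $\bar f_I$ and the ramp energy $E_I=\int_I(f')^2$. Its envelope is
\begin{equation}\label{eq:env}
h(t)=\bar f_I+\frac{E_I}{2\sqrt6}+\frac{\sqrt6}{2}\,\Delta\,\omega(t),\qquad t\in I.
\end{equation}
This lies in the span of $\omega$ and the $N-1$ slot indicators. No optimization program has to be solved.

\emph{Signals of several variables.} The client takes a uniform approximation from Fact~\ref{f:Bel} and adds the error bound as a constant. This is the na\"ive envelope of~\cite{Ana} in a different representation. It uses at most one more coefficient and at most doubles the error.

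\emph{CDFs.} The client splits every box $[0,x)$ into dyadic boxes. It reports which small boxes carry large mass, jointly quantizes the masses of these and of all coarse boxes, and describes the remainder by a random sample. The server adds a margin computed from that sample. The details are in \ref{app:cdfup}.

\subsection{Aggregation at the Server}

The average of the $D$ envelopes overpredicts the average signal, with no larger worst-case error. Under the $\mathcal L_1$ cost, no other decoding of one deterministic message per client does better. Indeed, let $h_i$ be the essential supremum of all signals consistent with the message of client $i$. The signals can vary independently, so an output that always overpredicts must dominate $D^{-1}\sum_ih_i$. Its error is therefore at least $D^{-1}\sum_i\|h_i-f_i\|_1$. Thus $e_B^+(\mathcal F)_1$ is also the optimal error for the federated average in this model, for every $D$.

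\section{Performance Bounds over All Representations}

\subsection{The Best Basis for Time Series}

\begin{theorem}\label{th:one}
For every $N\ge2$,
\[
\frac1{\sqrt6\,(N+1)}\le d_N^+(\mathcal R)_1\le\frac1{\sqrt6\,(N-1)},
\]
and the envelope \eqref{eq:env} achieves the upper bound. If $H$ is the space of trigonometric polynomials of degree at most $L$, and $N=2L+1$, then $\SA_1(\mathcal R,H)\ge1/(\sqrt3\,(N+1))$.
\end{theorem}
The proof is in \ref{app:one}.

\subsection{Signals of Several Variables}

With two or more variables, the envelope constraint changes the order of the error.

\begin{theorem}\label{th:mix}
Let $d\ge2$, $r>1/2$, $2\le p<\infty$ and $1\le q\le\infty$. For $N\ge3$,
\[
d_N^+(W_p^r)_q\ \asymp\ e_N^+(W_p^r)_q\ \asymp\ N^{-r}(\log N)^{(d-1)r+1/2}.
\]
\end{theorem}
The proof is in \ref{app:mix}. In particular, the na\"ive envelope in a suitable representation is order optimal for every cost $\mathcal L_q$.

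\smallskip\noindent\textit{Remark}: A uniform approximation yields an envelope. Hence Theorem~\ref{th:mix} also shows that both bounds in Fact~\ref{f:Bel} are sharp for every $d\ge2$. We make no priority claim for this two-sided consequence. Our proof uses random coefficients, and it does not establish the conjectured small ball inequality for arbitrary coefficients discussed in~\cite{BLV}.

\smallskip
The multivariate analogue of a low-pass Fourier representation is the space $H_M$ of real trigonometric polynomials with frequencies in the hyperbolic cross $\prod_j\max(1,|k_j|)\le M$. It is optimal for unconstrained $\mathcal L_2$ approximation of $W_2^r$. For envelopes it loses an unbounded factor when $d\ge3$, even if the client solves its optimization program exactly.

\begin{proposition}\label{pr:cross}
Let $d\ge2$, $r>1/2$, $M\ge2$ and $N=\dim H_M$. Then
\[
\SA_1(W_2^r,H_M)\ge cN^{-r}(\log N)^{(d-1)r+(d-1)/2}.
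\]
\end{proposition}
The proof is in \ref{app:cross}.

\subsection{Envelopes of the CDF}

The class $\mathcal F_d$ contains step functions and is not totally bounded in the uniform norm. A constant shift is therefore inadequate, and the margin must adapt to the distribution. Since overpredicting a signal lowers its CDF, we treat both directions.

\begin{theorem}\label{th:cdf}
Let $d\ge2$ and $1\le q<\infty$. For $B\ge2$,
\[
e_B^+(\mathcal F_d)_q\ \asymp\ e_B^+(-\mathcal F_d)_q\ \asymp\ \frac{(\log B)^d}{B}.
\]
Moreover, $\log N_{[\,]}(\varepsilon,\mathcal F_d,\mathcal L_q)\asymp\varepsilon^{-1}\log^d(1/\varepsilon)$ as $\varepsilon\to0$.
\end{theorem}
The lower bounds are proved in \ref{app:cdflow} and the upper bounds in \ref{app:cdfup}.

\section{Discussion}

Comparison with~\cite{BGL} shows that a one-sided guarantee on a joint CDF multiplies the required number of bits by at least $c\sqrt{\log(1/\varepsilon)}$, under the $\mathcal L_1$ or $\mathcal L_2$ cost. Theorem~\ref{th:cdf} also shows that Gao's bound~\cite{Gao} is sharp for $d=2$ and is too large by $\log^{d-2}(1/\varepsilon)$ for $d\ge3$.

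One property of the hyperbolic cross drives both multivariate lower bounds. A random signal with spectrum in its $n$th dyadic layer has normalized correlations of size $O(1/n)$, apart from a set of pairs that carries little energy (Lemma~\ref{lem:ker}). A test density can therefore follow such a signal for about $\sqrt n$ standard deviations and still remain spread out. Neither few linear constraints nor few bits can prevent this.

The results have two main limitations. The sharp constant is obtained only for $\mathcal R$ with the $\mathcal L_1$ cost. The multivariate encoders rest on existence arguments, and we do not claim that they are computationally efficient.

\section{Conclusions}

We determined the asymptotically best basis for overpredicting time series of bounded ramp energy in $\mathcal L_1$. We also determined the order of the tradeoff between communication and error for the mixed Sobolev classes of Theorem~\ref{th:mix} and for multivariate CDFs. Sharp constants for smoother time series, and efficient multivariate encoders, remain open.

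\appendix

\section{The Sharp Constant for Time Series}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{th:one}]
\textbf{Upper bound.} For $t\in I$ we have $f(t)-\bar f_I=\int_I\kappa(u)f'(u)\,du$, where $\kappa(u)=x(u)$ for $u<t$ and $\kappa(u)=x(u)-1$ for $u>t$. Since $\int_I\kappa^2=\Delta\omega(t)$,
\[
f(t)-\bar f_I\le\sqrt{E_I\,\Delta\omega(t)}\le\frac{E_I}{2\sqrt6}+\frac{\sqrt6}2\Delta\omega(t).
\]
So \eqref{eq:env} is an envelope. As $\sum_IE_I\le1$ and $\int\omega=1/6$, its error is at most $\Delta/(2\sqrt6)+\sqrt6\Delta/12=\Delta/\sqrt6$.

\textbf{Lower bound.} Let $\dim H\le N$ and $\SA_1(\mathcal R,H)<\infty$. All constants belong to $\mathcal R$, so they stay within a bounded distance of $H$. Hence $1\in H$.

Start from $\mu_0=1$. Given $\mu_k$, Fact~\ref{f:HR} provides $\varphi_k=\pm1$ with at most $N+1$ pieces such that $\int h\varphi_k\mu_k=0$ for all $h\in H$. With an independent fair sign $\epsilon_k$, put
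\[
\mu_{k+1}=\mu_k(1+\epsilon_k\varphi_k).
\]
Then $\mu_k$ takes values in $\{0,2^k\}$ and $\int h\mu_k=\int h$ on $H$. In particular $\int\mu_k=1$.

Let $S_k$ be the mean-zero primitive of $\varphi_k\mu_k$. On a piece of $\varphi_k$ with $\mu_k$-mass $a$, the function $S_k$ moves monotonically through an interval of length $a$, with $|S_k'|=\mu_k$. That piece contributes at least $a^3/12$ to $\int S_k^2\mu_k$. The masses sum to one, so convexity gives
\[
\int S_k^2\ge2^{-k}\int S_k^2\mu_k\ge\frac{2^{-k}}{12(N+1)^2}.
\]
The mean-zero primitive of $\mu_T-1$ is $G=\sum_{k<T}\epsilon_kS_k$. Its terms are martingale differences, so
\[
\eE\|G\|_2^2\ge\frac{1-2^{-T}}{6(N+1)^2}.
\]
Fix an outcome that attains at least this value, and take $f'=-G/\|G\|_2$. Then $f\in\mathcal R$, and integration by parts gives $\int f(\mu_T-1)=\|G\|_2$. Apply \eqref{eq:dual} and let $T\to\infty$.

\textbf{Fourier basis.} The uniform probability measure on $L+1$ equispaced points integrates all trigonometric polynomials of degree at most $L$ exactly. The corresponding $G$ is a sawtooth of norm $1/(\sqrt{12}(L+1))=1/(\sqrt3(N+1))$. The same choice of $f$ finishes the proof.
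\end{proof}

\section{Kernel Estimates}\label{app:ker}

From now on $d\ge2$. We use three orthonormal systems on $[0,1]$, each divided into blocks $s=1,2,\dots$ of $2^s$ functions:
\begin{itemize}
\item the periodic system $\sqrt2\cos2\pi kx$, $\sqrt2\sin2\pi kx$, with $2^{s-1}\le k<2^s$;
\item the cosine basis $\sqrt2\cos(k-\frac12)\pi x$, with $2^s-1\le k\le2^{s+1}-2$;
\item the sine basis $\sqrt2\sin(k-\frac12)\pi x$, with the same blocks as the cosine basis.
\end{itemize}
Let $|x-y|_{\mathbb T}$ denote distance modulo one. Summing a geometric series gives, in each case,
\begin{equation}\label{eq:block}
\Bigl|\sum_{\phi\in\text{block }s}\phi(x)\phi(y)\Bigr|\le2\min\bigl(2^s,|x-y|_{\mathbb T}^{-1}\bigr).
\end{equation}
For the last two systems this uses $\sin\frac\pi2(x+y)\ge\sin\frac\pi2|x-y|\ge|x-y|$.

Fix one system. For $\ell\ge d$, let $V_\ell$ be spanned by the tensor products from blocks with $s_1+\dots+s_d=\ell$. Its dimension is $m_\ell=2^\ell\binom{\ell-1}{d-1}\asymp2^\ell\ell^{d-1}$. Let $P_\ell$ be the orthogonal projection onto $V_\ell$, and let $K_\ell(x,y)$ be its kernel. For a chosen level $n\ge d$, write $m=m_n$ and $\rho=K_n/m$.

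\begin{lemma}\label{lem:ker}
There are $\theta_0\in(0,1]$ and $A\ge1$, depending only on $d$, such that for all $n\ge d$ and $i\ge d-n$,
\[
m\iint\rho^2e^{\theta_0n|\rho|}\le A,\qquad
\iint|K_{n+i}|\,\rho^2e^{\theta_0n|\rho|}\le\frac{A\,2^{i/2}}n.
\]
\end{lemma}

\begin{proof}
Define integers $u_a\ge1$ by $2^{-u_a-1}<|x_a-y_a|_{\mathbb T}\le2^{-u_a}$. The set $\Omega_b$ of pairs with $u_1+\dots+u_d=b$ has measure at most $b^{d-1}2^{-b}$. On $\Omega_b$, by \eqref{eq:block},
\begin{equation}\label{eq:K}
|K_\ell|\le C2^{(\ell+b)/2}\sum_{s_1+\dots+s_d=\ell}2^{-|s-u|_1/2}
\le C2^{\min(\ell,b)}(1+|\ell-b|)^{d-1}.
\end{equation}
The first step uses $2\min(s_a,u_a)=s_a+u_a-|s_a-u_a|$. For the second, note that $|s-u|_1\ge|\ell-b|$, and that at most $(2v+1)^{d-1}$ terms have $|s-u|_1=v$.

Take $\ell=n$ and $b=n+j$. Then \eqref{eq:K} gives
\[
m\iint_{\Omega_{n+j}}\rho^2\le C2^{-|j|}(1+|j|)^{3(d-1)}.
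\]
It also gives $|\rho|\le C((1+|j|)/n)^{d-1}$ on $\Omega_{n+j}$. Since $|\rho|\le2^d$ and $d\ge2$, it follows that $n|\rho|\le C(1+|j|)$ there. For small $\theta_0$ we obtain
\[
m\iint_{\Omega_{n+j}}\rho^2e^{\theta_0n|\rho|}\le C2^{-3|j|/4}.
\]
Summing over $j$ proves the first claim. For the second, \eqref{eq:K} gives $|K_{n+i}|\le C2^{n+(i+j)/2}$ on $\Omega_{n+j}$. Sum again, and use $2^n/m\le C/n$.
\end{proof}

Let $\phi_1,\dots,\phi_m$ be the tensor basis of $V_n$. For $g\in\mathbb R^m$ and $\beta=\sqrt{\theta n}$ with $0<\theta\le\theta_0$, define
\[
X_g=\frac1{\sqrt m}\sum_kg_k\phi_k,\qquad
\mu_g(x)=e^{\beta X_g(x)-\beta^2\rho(x,x)/2},\qquad
Z_g=\mu_g-1-\beta X_g.
\]

\begin{lemma}\label{lem:gauss}
If $g$ is standard Gaussian, then $\eE\mu_g(x)=1$ for all $x$, $\eE\int X_g\mu_g=\beta$, and
\[
\eE\|P_{n+i}Z_g\|_2^2\le A\theta\beta^22^{i/2}\qquad(i\ge d-n).
\]
\end{lemma}

\begin{proof}
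The field $X_g$ has covariance $\rho$, and $\int\rho(x,x)\,dx=1$. The Gaussian moment generating function gives
\[
\eE\mu_g(x)=1,\qquad\eE\mu_g(x)X_g(y)=\beta\rho(x,y),\qquad\eE\mu_g(x)\mu_g(y)=e^{\beta^2\rho(x,y)}.
\]
Hence $\eE Z_g(x)Z_g(y)=e^{\beta^2\rho}-1-\beta^2\rho$, which lies between $0$ and $\beta^4\rho^2e^{\beta^2|\rho|}$. Integrate against $K_{n+i}$ and apply Lemma~\ref{lem:ker}.
\end{proof}

\section{The Sharp Order for Mixed Sobolev Classes}\label{app:mix}

\begin{proof}[Proof of Theorem~\ref{th:mix}]
Since $W_p^r\subset W_2^r$, the upper bounds follow from Fact~\ref{f:Bel} and the na\"ive envelope. For the lower bounds it suffices to take $q=1$. We use the periodic system. Then $\rho(x,x)=1$, every element of $V_n$ has mean zero, and every orthonormal basis $(\psi_j)$ of $V_n$ satisfies
\begin{equation}\label{eq:bern}
\sum_j\psi_j(x)^2=m,\qquad\sum_j\psi_j^{(r)}(x)^2\le2^{2rn}m.
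\end{equation}
Indeed, both sums are independent of the basis, and the multipliers on $V_n$ are at most $2^{rn}$.

Choose the least $n\ge d$ with $m\ge C_0N$, where $C_0\ge4A$ is a large constant. Then $n\asymp\log N$ and $2^{-n}\asymp(\log N)^{d-1}/N$. It remains to show that $e:=\SA_1(W_p^r,H)$ is at least $c2^{-rn}\sqrt n$. We may assume that $e$ is finite.

\medskip\noindent\textbf{Case 1: $H$ is a subspace of dimension at most $N$.}

\emph{The walk.} Put $t=\theta_0n$, and choose an integer $T$ with $\eta:=\sqrt{t/T}\le m^{-1/2}$. Start from $\mu_0=1$ and $Y_0=0$. Given $\mu_k$, the subspace
\[
U_k=\Bigl\{v\in V_n:\int vh\mu_k=0\text{ for all }h\in H\Bigr\}
\]
has dimension $m'\ge m-N$. Take an orthonormal basis $\psi_1,\dots,\psi_m$ of $V_n$ whose first $m'$ elements span $U_k$. Draw $j$ uniformly from $\{1,\dots,m\}$. Let $\xi_k=\pm\psi_j$ with a fair sign if $j\le m'$, and let $\xi_k=0$ otherwise. Set
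\[
\mu_{k+1}=\mu_k(1+\eta\xi_k),\qquad Y_{k+1}=Y_k+\eta\xi_k.
\]
By \eqref{eq:bern}, $\mu_k\ge0$. By construction, $\eE\mu_k=1$ pointwise and $\int h\mu_k=\int h$ for all $h\in H$. Given the past, $\xi_k$ has mean zero and covariance
\[
\rho_k(x,y)=\frac1m\sum_{j\le m'}\psi_j(x)\psi_j(y).
\]
The kernel $\rho-\rho_k$ is positive semidefinite.

\emph{The density stays spread out.} For a continuous positive semidefinite kernel $\Phi$, write $[\Phi]_k=\iint\Phi(x,y)\mu_k(x)\mu_k(y)$. Pointwise products of positive semidefinite kernels are positive semidefinite, so $[\Phi(\rho-\rho_k)]_k\ge0$. Therefore
\[
\eE[\Phi]_{k+1}=\eE[\Phi(1+\eta^2\rho_k)]_k\le\eE[\Phi(1+\eta^2\rho)]_k.
\]
The kernel $\Phi(1+\eta^2\rho)$ is again deterministic and positive semidefinite. Iterating from $\Phi=\rho^2$ and using Lemma~\ref{lem:ker}, we get for $k\le T$
\begin{equation}\label{eq:spread}
\eE[\rho^2]_k\le\iint\rho^2(1+\eta^2\rho)^k\le\iint\rho^2e^{t|\rho|}\le A/m.
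\end{equation}

\emph{The constraints remove little variance.} By the Cauchy--Schwarz inequality,
\[
\frac1m\sum_{j>m'}\int\psi_j^2\mu_k
\le\frac{\sqrt N}m\Bigl(\sum_{j,l}\Bigl(\int\psi_j\psi_l\mu_k\Bigr)^2\Bigr)^{1/2}
=\sqrt{N[\rho^2]_k}.
\]
Together with \eqref{eq:spread}, this gives $\eE\int\rho_k(x,x)\mu_k(x)\,dx\ge1-\sqrt{NA/m}\ge\frac12$. Expanding $Y_{k+1}\mu_{k+1}$ now yields
\begin{equation}\label{eq:gain}
\eE\int Y_T\mu_T=\eta^2\sum_{k<T}\eE\int\rho_k(x,x)\mu_k(x)\,dx\ge\frac t2.
\end{equation}

\emph{Smoothness.} Fix $x$. By \eqref{eq:bern}, the martingale $Y_k^{(r)}(x)$ has increments bounded by $2^{rn}$ and total conditional variance at most $2^{2rn}t$. A martingale started at zero, with increments bounded by $a$ and total conditional variance at most $b^2$, has $p$th moment at most $C(a+b)^p$~\cite[Theorem~21.1]{Bur}. Integrating over $x$ gives $\eE\|Y_T^{(r)}\|_p\le C2^{rn}\sqrt n$.

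Finally, \eqref{eq:dual}, homogeneity and $\int Y_T=0$ give $\int Y_T\mu_T\le e\|Y_T^{(r)}\|_p$ for every outcome. Taking expectations and using \eqref{eq:gain} proves $e\ge c2^{-rn}\sqrt n$.

\medskip\noindent\textbf{Case 2: $H$ has at most $2^N$ elements.}

Take $\theta=\theta_0$. By \eqref{eq:bern}, $\eE\|X_g^{(r)}\|_p\le C2^{rn}$ for standard Gaussian $g$. So with $a=c2^{-rn}$, we have $aX_g\in W_p^r$ with probability at least $\frac12$. Since $\int X_g=0$, some $h\in H$ has $\int h\le e$ and dominates $aX_g$ for all $g$ in a set $\mathcal C$ of Gaussian measure at least $2^{-N-1}$.

Take $(g,g')$ from Fact~\ref{f:T2}, so that $\eE\|X_g-X_{g'}\|_2^2\le2(N+1)/m$. Since $P_n\mu_g=\beta X_g+P_nZ_g$, Lemma~\ref{lem:gauss} gives $\eE\|P_n\mu_g\|_2^2\le C\beta^2$. Consequently,
\[
e\ge\int h=\eE\int h\mu_g\ge a\,\eE\int X_{g'}\mu_g
=a\bigl(\beta-\eE\langle X_g-X_{g'},P_n\mu_g\rangle\bigr)
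\ge a\beta\Bigl(1-C\sqrt{\tfrac{N+1}m}\Bigr).
\]
For large $C_0$ this is at least $a\beta/2$, as required.
\end{proof}

\section{Envelopes from the Hyperbolic Cross}\label{app:cross}

\begin{proof}[Proof of Proposition~\ref{pr:cross}]
We use the lattices of Frolov's cubature (see~\cite{DTU}). Embedding the integers of a totally real number field of degree $d$ and dilating gives a lattice $\Lambda\subset\mathbb R^d$ with $\det\Lambda\asymp M$ and $\prod_j|\lambda_j|\ge3^dM$ for all nonzero $\lambda\in\Lambda$. Put
\[
a(k)=\sum_{\lambda\in\Lambda}\prod_j(1-|k_j-\lambda_j|)_+,\qquad k\in\mathbb Z^d.
\]
This is the restriction of a periodized positive definite function. It is therefore the Fourier sequence of a positive measure $\mu$ on the torus. A nonzero term requires $|\lambda_j|\le2\max(1,|k_j|)$ for all $j$. For $k$ in the cross only $\lambda=0$ can contribute, so $\mu$ integrates $H_M$ exactly.

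Choose $n\ge d$ with $\det\Lambda\le2^n\le CM$. For each positive integer vector $s$ with sum $n$, Minkowski's theorem gives a nonzero $\lambda\in\Lambda$ with $|\lambda_j|\le2^{s_j}$. The product bound then forces $|\lambda_j|\ge c2^{s_j}$. A nearest integer point $k$ is nonzero, has $a(k)\ge2^{-d}$, and satisfies $c2^{s_j}\le\max(1,|k_j|)\le2^{s_j}$.

Each such $k$ arises from at most $C$ vectors $s$, so these points form a set $E$ with $|E|\ge cn^{d-1}$. The signal $f(x)=\sum_{k\in E}\cos(2\pi k\cdot x)$ has mean zero, $\|f^{(r)}\|_2\le2^{rn}|E|^{1/2}$ and $\int f\,d\mu\ge2^{-d}|E|$. By \eqref{eq:dual}, the error is at least $cM^{-r}(\log M)^{(d-1)/2}$. It remains to use $N\asymp M(\log M)^{d-1}$.
\end{proof}

\section{Lower Bound for CDF Envelopes}\label{app:cdflow}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:cdf}]
It suffices to take $q=1$. Let $|H|\le2^B$ and $e=\SA_1(\mathcal F_d,H)<\infty$.

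Form $X_g,\mu_g,Z_g,P_\ell$ with the cosine basis, and $\tilde X_g,\tilde\mu_g,\tilde Z_g$ with the sine basis in the same order. Both bases are complete. The integration operator $\mathcal If(x)=\int_{[0,x]}f$ maps each tensor cosine to a positive multiple $\sigma_k$ of the corresponding tensor sine, and $\sigma_k\asymp2^{-\ell}$ on level $\ell$.

We will fix a small $\delta\in(0,1)$, then a large integer $i_0$, and then a small $\theta$. Until they are fixed, the constants $c,C$ do not depend on these three parameters. Let $n\ge d$ be least with $\delta m\ge B+1$.

\emph{A large set with one envelope.} Put $b_i=C_1\sqrt\theta\,\beta\,2^{i/4+|i|/8}$, with $C_1$ a large constant. By Lemma~\ref{lem:gauss} and Markov's inequality, with probability at least $\frac12$,
\[
\int\mu_g\le4\qquad\text{and}\qquad\|P_{n+i}Z_g\|_2\le b_i\quad\text{for all }i\ge d-n.
\]
For such $g$, the function $\frac14\mathcal I\mu_g$ agrees a.e.\ with a CDF, obtained by placing the missing mass at $(1,\dots,1)$.

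For each $i<-i_0$, cover the ball of radius $b_i$ in $V_{n+i}$ by at most $(3\cdot2^{|i|})^{m_{n+i}}$ balls of radius $2^{-|i|}b_i$. Here $m_{n+i}\le2^{-|i|}m$. So for $i_0=i_0(\delta)$ large, there are at most $e^{\delta m}$ joint choices of centers.

By the pigeonhole principle, there are a set $\mathcal C$ of Gaussian measure at least $e^{-2\delta m}$, an element $h\in H$, and a fixed sum $w$ of centers such that all $g'\in\mathcal C$ satisfy
\begin{equation}\label{eq:cell}
\mathcal I\mu_{g'}\le4h,\qquad\int(4h-\mathcal I\mu_{g'})\le4e,\qquad
\|P_{n+i}(Z_{g'}-w)\|_2\le b_i\min(1,2^{i+i_0})\ \text{ for all }i.
\end{equation}

\emph{Testing the envelope.} Take $(g,g')$ from Fact~\ref{f:T2}. Then $\eE|g-g'|^2\le4\delta m$ and $\eE|g'|^2\le9m$. Since $\tilde\mu_g\ge0$ and $\eE\tilde\mu_g=1$ pointwise, we have $\int4h\ge\eE\langle\mathcal I\mu_{g'},\tilde\mu_g\rangle$. Hence
\[
4e\ge\eE\langle\mathcal I\mu_{g'},\tilde\mu_g-1\rangle
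=\eE\bigl\langle\mathcal I(\beta X_{g'}+Z_{g'}-w),\ \beta\tilde X_g+\tilde Z_g\bigr\rangle.
\]
The equality holds because the deterministic function $\mathcal I(1+w)$ contributes zero in expectation.

The main term is
\[
\beta^2\,\eE\langle\mathcal IX_{g'},\tilde X_g\rangle=\frac{\beta^2}m\,\eE\sum_k\sigma_kg_k'g_k\ge\beta^22^{-n}(c-C\sqrt\delta).
\]
The two mixed terms involve only level $n$. By Lemma~\ref{lem:gauss} and \eqref{eq:cell}, each is at most $C\sqrt\theta\beta^22^{-n}$ in absolute value. For the last term, the Cauchy--Schwarz inequality on each level gives
\[
\bigl|\eE\langle\mathcal I(Z_{g'}-w),\tilde Z_g\rangle\bigr|
\le C\theta\beta^22^{-n}\sum_{i\in\mathbb Z}2^{-i/2+|i|/8}\min(1,2^{i+i_0})
\le C2^{i_0}\theta\beta^22^{-n}.
\]
Altogether,
\[
4e\ge\theta n2^{-n}\bigl(c-C\sqrt\delta-C\sqrt\theta-C2^{i_0}\theta\bigr).
\]
Fix $\delta$, $i_0$ and $\theta$ in this order so that the bracket is at least $c/2$. Then $m\asymp B$, and so $n2^{-n}\asymp(\log B)^d/B$.

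For envelopes from below, test with $\tilde\mu_{-g}$ instead. This gives $4e\ge\eE\langle\mathcal I\mu_{g'},\beta\tilde X_g-\tilde Z_{-g}\rangle$, and the same estimates apply. Finally, the upper functions of a family of brackets form a set of envelopes, which gives the lower bound on $N_{[\,]}$.
\end{proof}

\section{The CDF Encoder}\label{app:cdfup}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:cdf}]
We may assume that $q\ge2$ is an integer. For each $n\ge d$ we describe, with $C2^nn^{d-1}$ bits, a bracket for $F$ of $\mathcal L_q$ size $Cn2^{-n}$. This implies all the upper bounds.

\emph{Dyadic decomposition.} Let $R=qn$, $\Delta=2^{-R}$ and $\mathcal G=\{0,\Delta,\dots,1-\Delta\}^d$. Norms on $\mathcal G$ use the uniform probability measure. A half-open dyadic box with sides $2^{-s_1},\dots,2^{-s_d}$ has \emph{shape} $s\in\{1,\dots,R\}^d$ and \emph{level} $s_1+\dots+s_d$. There are at most $dR$ levels, each with at most $S=R^{d-1}$ shapes.

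For $x\in\mathcal G$, binary expansion partitions $[0,x)$ into a family $\mathcal D(x)$ of dyadic boxes, with at most one of each shape. A given box of level $\ell$ belongs to $\mathcal D(x)$ for at most a fraction $2^{-\ell}$ of the grid points.

Let $\nu$ be the client's measure. Call a box $Q$ of level $n+i$ \emph{heavy} if $i\le0$ or $\nu(Q)>2^{-n+i/q}$, and \emph{light} otherwise. Level $n+i$ has at most $k_i=\lceil S2^{n-|i|/q}\rceil$ heavy boxes, out of at most $S2^{n+i}$ boxes. Naming them costs at most $Ck_i(1+|i|)$ bits, and
\begin{equation}\label{eq:bits}
\sum_i\bigl(k_i(1+|i|)+n\bigr)\le C2^nn^{d-1}.
\end{equation}

\emph{Heavy boxes.} Fix a level $n+i$, write $k=k_i$, and let $z\in\mathbb R^k$ list the masses of its heavy boxes, padded with zeros. Their contribution to $\nu([0,x))$ is $\langle a_x,z\rangle$, where $a_x$ is a known $0$--$1$ vector with $|a_x|\le\sqrt S$. Put $\|z\|=\max_{x\in\mathcal G}|\langle a_x,z\rangle|$. We quantize $z$ in three stages.
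\begin{enumerate}
\item The vector $z$ is a convex combination of the at most $|\mathcal G|+1$ vectors produced by point masses, each of length at most $\sqrt S$. By random sampling, some average of $\lceil k/n\rceil$ of them is within Euclidean distance $\sqrt{Sn/k}$ of $z$. Naming this average costs $C(k+n)$ bits.
\item For standard Gaussian $g$ we have $\eE\|g\|\le C\sqrt{Sn}$. By Fact~\ref{f:Sud}, another $Ck$ bits locate the residual within $CSn/k$ in the seminorm $\|\cdot\|$.
\item By the volume bound in dimension at most $k$, another $Ck(1+|i|)$ bits reduce this radius by the factor $4^{-|i|}$.
\end{enumerate}
The final error on this level is at most $C4^{-|i|}Sn/k_i\le Cn2^{-n}2^{-|i|}$. Summing over levels, the server knows the total heavy contribution within $Cn2^{-n}$ at every grid point. The number of bits is controlled by \eqref{eq:bits}.

\emph{Light boxes.} Let $U_x$ be the union of the light boxes in $\mathcal D(x)$. The server knows this set. Put $v(x)=\nu(U_x)$. The masses of the boxes of one shape sum to at most one, so the triangle inequality over shapes gives
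\[
\|v\|_{q/2}\le S\sum_{i\ge1}\Bigl(2^{-n-i}\,2^{(-n+i/q)(q/2-1)}\Bigr)^{2/q}
\le S2^{-n}\sum_{i\ge1}2^{-i/q}\le Cn^{d-1}2^{-n}.
\]
Draw $J=2^nn^{d-2}$ independent samples from $\nu$, and let $\hat v(x)$ be the fraction that fall in $U_x$. By Bernstein's inequality and a union bound over $\mathcal G$, some sample satisfies $|\hat v-v|\le C(\sqrt{nv/J}+n/J)$ on all of $\mathcal G$. Treating the cases $v\ge n/J$ and $v<n/J$ separately gives
\[
|\sqrt{\hat v}-\sqrt v|\le\tau:=C\sqrt{n/J}.
\]
For each point of such a sample, the client sends its grid cell, or a flag if it lies outside $[0,1)^d$. This costs $CJn=C2^nn^{d-1}$ bits and determines $\hat v$.

The server brackets $v$ between $(\sqrt{\hat v}-\tau)_+^2$ and $(\sqrt{\hat v}+\tau)^2$. The width is at most $4\tau(\sqrt v+2\tau)$. Its $\mathcal L_q$ norm is at most
\[
4\tau\|v\|_{q/2}^{1/2}+8\tau^2\le Cn2^{-n}+Cn^{3-d}2^{-n}\le Cn2^{-n}.
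\]
Adding the heavy part gives bounds $h^-(x)\le\nu([0,x))\le h^+(x)$ on $\mathcal G$, with $\|h^+-h^-\|_q\le Cn2^{-n}$.

\emph{Extension to the cube.} Write $x^+=x+(\Delta,\dots,\Delta)$. If $x,x^+\in\mathcal G$, then $h^-(x)\le F\le h^+(x^+)$ on the cell $[x,x^+)$. On the rest of the cube, which has measure at most $d\Delta$, use the bracket $[0,1]$.

The increments $\nu([0,x^+))-\nu([0,x))$ lie in $[0,1]$. Their average over $\mathcal G$ is at most $d\Delta$, because the difference of the two boxes lies in $d$ slabs of width $\Delta$. The extension therefore at most doubles the size of the bracket and adds $C\Delta^{1/q}=C2^{-n}$. This completes the proof.
\end{proof}

\end{document}
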